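\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\usepackage[utf8]{inputenc}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Gram}{Gram}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\F{\mathcal{F}}
\def\N{\mathcal{N}}
\def\OC{\mathrm{OC}}
\def\KL{\mathrm{KL}}
\def\DPP{\mathrm{DPP}}
\def\T{^\intercal}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Optimal Rates and Seed Budgets for Bayesian Optimization\\ with Common Random Numbers, for Every Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An optimizer that controls the random number seed of a simulator can compare many solutions under the same scenario. Pearce, Poloczek and Branke model the effect of a seed as an offset, a bias function and white noise, and prove that their algorithm is consistent. We determine how fast any algorithm can converge in this model, and how many seeds it needs. The answer is an explicit function of kernel eigenvalues. It holds for every continuous target kernel and every bias kernel dominated by it, with no assumption of stationarity or eigenvalue decay. It gives the optimal posterior variance up to universal constants. At any fixed positive level of white noise or proportional bias, it also gives the minimax opportunity cost, up to constants at high confidence, and the minimax cumulative regret up to a logarithmic factor. The upper bounds come from one design, which optimizes a single seed and calibrates it against increasingly sparse determinantal samples from other seeds. It follows that accuracy $\varepsilon$ takes about $\varepsilon^{-2}$ seeds whatever the kernel, that common random numbers can reduce a budget of $N$ to about $\sqrt N$ but no further, and that pairwise sampling can lose this entire gain. We also disprove the conjecture that the Knowledge Gradient never opens a new seed under compound sphericity.
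\end{abstract}

\section{Introduction}
We study the stochastic optimization problem
\begin{equation}
\argmax_{x\in X} f(x),\qquad f(x)=\E[\theta(x,\cdot)],
\end{equation}
where each call to the objective $\theta(x,s)$ is expensive and the user picks both the solution $x$ and the seed $s$. Calls that share a seed use common random numbers (CRN). Pearce, Poloczek and Branke \cite{ppb} proposed the model
\begin{equation}\label{eq:model}
\theta(x,s)=f(x)+o_s+b_s(x)+w_s(x),
\end{equation}
in which a seed contributes a constant offset $o_s$, a Gaussian process bias $b_s$ and white noise $w_s$. Their Knowledge Gradient algorithm decides at each step whether to return to an old seed or open a new one. It is consistent, and in their experiments it often concentrates on very few seeds. This raises three questions.
\begin{itemize}
\item[] {\bf Rate:} how quickly can the best algorithm converge, and which parts of the noise slow it down?
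\item[] {\bf Seeds:} how many different seeds does such an algorithm need?
\item[] {\bf Reuse:} how much is lost by using each seed only once, or only for a pair of solutions?
\end{itemize}

We answer them for a general kernel. Let $\lambda_i$ and $\lambda_i^b$ be the eigenvalues of the centered target and bias kernels under the least favorable distribution on $X$. With $n$ evaluations on $m$ seeds, the best achievable accuracy is governed by
\[
\underbrace{\Big(\sum_{i>n}\lambda_i\Big)^{1/2}}_{\text{interpolation}}
+\underbrace{\Big(\sum_i\min\{\lambda_i,\sigma_w^2/n\}\Big)^{1/2}}_{\text{white noise}}
+\underbrace{\frac1{\sqrt n}\sum_{i\le n}\sqrt{\lambda_i^b}}_{\text{bias}}
+\underbrace{\frac{D_b}{\sqrt m}}_{\text{seeds}},
\]
where $\sigma_w^2$ is the variance of the white noise and $D_b$ is the largest standard deviation of a difference $b_s(x)-b_s(x')$. The offset is absent. White noise costs what independent noise always costs. The bias costs a sum of \emph{square roots} of eigenvalues, which can be smaller by a power of $n$. The lower bounds apply to all adaptive algorithms that may revisit any seed, including that of \cite{ppb}.

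Section~\ref{sec:lit} reviews related work and Section~\ref{sec:def} defines the problem. Section~\ref{sec:design} constructs the design and Section~\ref{sec:opt} gives the optimal rates. Section~\ref{sec:compare} applies them to compound sphericity and to independent and pairwise sampling. We conclude in Section~\ref{sec:concl}. Longer proofs are in the appendix.

\section{Literature Review}\label{sec:lit}
CRN has a long history in ranking and selection among finitely many solutions \cite{nm}. For jointly sampled arms with unknown covariance, Saad, Blanchard and Verzelen \cite{sbv} bound the sample size by a sum of pairwise comparison costs. For Gaussian process models, Chen, Ankenman and Nelson \cite{can} study the effect of CRN on prediction, and Xie, Frazier and Chick \cite{xfc} optimize by sampling pairs on new seeds. The closest work is \cite{ppb}, which allows arbitrary reuse of seeds but gives no rate.

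With independent noise the theory is well developed. Upper bounds are expressed through the information gain or the effective dimension \cite{skks,vakili,ckj}. Lower bounds were obtained for particular kernels in \cite{sbc}, and recently for every continuous kernel by Ma and Scarlett \cite{ms}. Our white noise term is the counterpart of these results. The new part is what happens when the noise is itself a function that the algorithm can probe.

Evaluating a few replications finely and many coarsely is the multilevel Monte Carlo idea \cite{hs,giles}. Heinrich and Sindambiwe \cite{hs} proved it optimal for parametric integration over classical smoothness classes. Related trade-offs between the number of curves and the number of points per curve occur in functional data analysis \cite{cy,hms}. Those results concern estimation under specific smoothness conditions.

We borrow several tools. The expectation formula for determinantal samples is that of Mutn\'y, Derezi\'nski and Krause \cite{mdk}. Our sampling weights come from an argument of Kiefer--Wolfowitz type \cite{kw}. Combining a random design with robust averaging and elimination follows \cite{ckj}, and our two-point lower bound follows the modulus of continuity method \cite{donoho}. The largest trace of the square root of a covariance, which is the limiting form of our bias term, also governs unbiased private mean estimation \cite{nt}.

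\section{Problem Definition}\label{sec:def}
The solution space $X$ is a compact metric space without isolated points, for example a box in $\R^d$. The \emph{target kernel} $k$ and the \emph{bias kernel} $k_b$ are continuous and positive semidefinite, and
\begin{equation}\label{eq:dom}
k_b\preceq k,
\end{equation}
meaning that $k-k_b$ is positive semidefinite. In \eqref{eq:model} we have $o_s\sim N(0,\eta^2)$, $b_s\sim\mathrm{GP}(0,k_b)$ and $w_s(x)\sim N(0,\sigma_w^2)$. These are independent of each other and across seeds, and $w_s$ is independent across solutions. Repeating a pair $(x,s)$ returns the same value.

The algorithm of \cite{ppb} uses $k_b=\sigma_b^2k$, which satisfies \eqref{eq:dom} when $\sigma_b\le1$. The case $\sigma_b>1$ changes our bounds by at most a factor $\sigma_b$: enlarge $k$ for the upper bounds and shrink $k_b$ for the lower bounds.

Let $\phi_x=k(\cdot,x)$ be the feature of $x$ in the reproducing kernel Hilbert space of $k$. The target is an unknown member of
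\[
\F=\{x\mapsto c+\ip{\phi_x}{u}:\ c\in\R,\ \|u\|\le1\}.
\]
Any other radius can be absorbed into $k$. Write $D>0$ for the diameter of $X$ under the distance $\|\phi_x-\phi_{x'}\|$, and $\N(\varepsilon)$ for the size of a smallest $\varepsilon$-net. Write $\phi^b_x$ and $D_b$ for the features and diameter defined by $k_b$.

An algorithm knows the kernels and noise levels. It chooses pairs $(x,s)$ sequentially, possibly at random, and finally recommends a solution $x_r$. Its \emph{opportunity cost} is $\OC=\max_xf(x)-f(x_r)$. Its \emph{cumulative regret} is the sum of $\max_xf(x)-f(x^t)$ over the evaluated solutions $x^t$.

\section{A Design for Simulation with Common Random Numbers}\label{sec:design}

\subsection{The Rate}
For a finitely supported distribution $q$ on $X$, let $\lambda_1(k,q)\ge\lambda_2(k,q)\ge\cdots$ be the eigenvalues of the covariance operator $\Sigma_q$ of $\phi_x$, $x\sim q$, padded with zeros. They are the eigenvalues of the centered and weighted kernel matrix, so they increase with the kernel in the order $\preceq$. For positive integers $n,m$ define
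\begin{align*}
r_0(n)&=\sup_q\Big(\sum_{i>n}\lambda_i(k,q)\Big)^{1/2},&
r_w(n)&=\sup_q\Big(\sum_i\min\{\lambda_i(k,q),\sigma_w^2/n\}\Big)^{1/2},\\
r_b(n)&=\sup_q\frac1{\sqrt n}\sum_{i\le n}\sqrt{\lambda_i(k_b,q)},&
r_s(m)&=D_b/\sqrt m,
\end{align*}
and
\begin{equation}\label{eq:rate}
r(n,m)=r_0(n)+r_w(n)+r_b(n)+r_s(m),\qquad r(n)=r(n,n).
\end{equation}
We assume $r(n,m)>0$. Otherwise the upper bounds hold with any positive number in its place.

\subsection{Allocating Solutions to Seeds}
Fix a finite set $Y\subset X$. A \emph{comparison} of a pair $e=(x,x')\in Y\times Y$ on seed $s$ is the difference $\theta(x,s)-\theta(x',s)$. It costs two evaluations and is free of the offset. We will repeat comparisons as though the white noise were drawn afresh each time. This is realized by moving the evaluated solutions slightly.

Given a kernel, let $\psi_e$ be the difference of the features of $x$ and $x'$. For a distribution $p$ on pairs put $C_p=\sum_ep_e\psi_e\psi_e\T$. Given a function $h$ with antiderivative $H$, call $p$ \emph{$h$-balanced} if it maximizes $\tr H(C_p)$. Our functions $h$ are decreasing, so this is a concave program.

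Next take $Q$ copies $(e,\ell)$ of each pair, where $Q$ is large. For a noise level $\varsigma\ge0$, give each copy the vector
\[
\chi_{e,\ell}=\psi_e\oplus\varsigma\,\iota_{e,\ell},
\]
where the $\iota_{e,\ell}$ are orthonormal. For $\tau>0$, the determinantal distribution $\DPP(p,\varsigma,\tau)$ selects a set $S$ of copies with probability proportional to the Gram determinant of the vectors $\sqrt{p_e/(Q\tau)}\,\chi_{e,\ell}$, $(e,\ell)\in S$. A larger $\tau$ gives a sparser sample.

Algorithm~\ref{alg} has two stages. The first learns the function $f+b_1$ on seed 1. The second learns $b_1$ by subtracting other seeds from seed 1, which cancels the target. The parameter $\tau_j$ of the $j$th extra seed grows like $j^2$, and this schedule produces the square roots in $r_b$.

\begin{algorithm}[t]
\caption{The calibrated seed design.}\label{alg}
\begin{algorithmic}[1]
\REQUIRE finite $Y\subset X$, integers $n,m$, and $r=r(n,m)$
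\STATE $\tau_0\leftarrow(r^2+\sigma_w^2)/n$, and $\tau_j\leftarrow\big(r^2j^2+\sigma_w^2\min\{\sigma_w^2/r^2,m\}\big)/n$ for $j=1,\dots,m$
\STATE $h_0(c)\leftarrow\tau_0/(c+\tau_0)$,\quad $g(c)\leftarrow\sum_{j=1}^mc/(c+\tau_j)$,\quad $h_1\leftarrow1/(1+g)$
\STATE With the kernel $k+k_b$, find an $h_0$-balanced $p$ and draw $S_0\sim\DPP(p,\sqrt2\sigma_w,\tau_0)$.
\STATE Compare the pairs in $S_0$ on seed 1.
\IF{$D_b>0$}
\STATE With the kernel $k_b$, find an $h_1$-balanced $p$ and draw independent $S_j\sim\DPP(p,2\sigma_w,\tau_j)$.
\STATE For $j=1,\dots,m$, compare the pairs in $S_j$ on both seed 1 and seed $j+1$.
\ENDIF
\end{algorithmic}
\end{algorithm}

\subsection{Inferring the Target}
Given evaluations at $(x_i,s_i)$, consider estimating $f(x)-f(x')$ by $\sum_ia_i\theta(x_i,s_i)$ with $\sum_ia_i=0$. Its \emph{risk} is
\begin{equation}\label{eq:risk}
\Big\|\phi_x-\phi_{x'}-\sum_ia_i\phi_{x_i}\Big\|^2+\Var\Big(\sum_ia_i\big(o_{s_i}+b_{s_i}(x_i)+w_{s_i}(x_i)\big)\Big).
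\end{equation}
This is both the largest mean squared error over $f\in\F$ and the mean squared error under the prior $f\sim\mathrm{GP}(0,k)$. Let $V(x,x')$ be its minimum over the weights. It is the posterior variance of $f(x)-f(x')$ in the model of \cite{ppb} with a flat prior on the constant mean.

\begin{lemma}\label{lem:design}
Algorithm~\ref{alg} makes at most $86n$ evaluations in expectation. For every $x,x'\in Y$ it supports an estimator of $f(x)-f(x')$ that is linear in the comparisons and has expected risk at most $100\,r(n,m)^2$. The evaluated solutions can be taken distinct, arbitrarily close to $Y$, and outside any given finite set.
\end{lemma}

No other allocation does better by more than constant factors in accuracy and budget.

\begin{theorem}\label{thm:var}
Let $n,m$ be positive integers.
\begin{itemize}
\item[(a)] Every random design with at most $n/2$ evaluations in expectation, on at most $m$ seeds, has $\sup_{x,x'}\E V(x,x')\ge r(n,m)^2/170$.
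\item[(b)] Some random design with at most $86n$ evaluations in expectation, on at most $m+1$ seeds, has $\sup_{x,x'}\E V(x,x')\le144\,r(n,m)^2$.
\end{itemize}
\end{theorem}
The proofs are in Appendices~\ref{app:design} and~\ref{app:thms}.

\section{Optimization with Common Random Numbers}\label{sec:opt}

\subsection{Algorithm Properties}
To optimize, we repeat the design on a net of $X$, take medians, and recommend the best point of the net. The matching lower bound needs one more parameter. Let $\gamma\in[0,1]$ be any number such that
\begin{equation}\label{eq:gamma}
k_b\succeq\gamma^2k\qquad\text{or}\qquad\sigma_w\ge\gamma D,
\end{equation}
and put $r^\gamma(n,m)=\gamma r_0(n)+r_w(n)+r_b(n)+r_s(m)$. Then $\gamma r\le r^\gamma\le r$. When $k_b=\sigma_b^2k$ we may take $\gamma>0$ unless the noise is a pure offset, in which case the problem is one of noise-free optimization.

\begin{theorem}\label{thm:main}
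Let $n,m,L$ be positive integers and $r=r(n,m)$.
\begin{itemize}
\item[(a)] For every algorithm that makes at most $nL$ evaluations on at most $mL$ seeds, there is $f\in\F$ with
\[
\P\big(\OC\ge r^\gamma(n,m)/12\big)\ge e^{-L}/4.
\]
\item[(b)] There is a non-adaptive algorithm that makes at most $5160\,nL$ evaluations on at most $12\,mL$ seeds and, for every $f\in\F$, has
\[
\P(\OC>65\,r)\le\N(r)\,e^{-L}.
\]
If $D_b=0$, it uses only one seed.
\end{itemize}
\end{theorem}

For $L\ge2\log\N(r)$ the two parts agree up to universal constants and the factor $\gamma$ on the interpolation term. We have not tried to optimize the constants. Adding elimination gives the rates in expectation.

\begin{theorem}\label{thm:regret}
Suppose that $\gamma>0$. Let $\OC^*_N$ and $R_N^*$ be the minimax expected opportunity cost and cumulative regret over $\F$ with $N$ evaluations. There are universal constants $c,C>0$ such that
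\[
c\,\gamma\,r(N)\ \le\ \OC_N^*\ \le\ \frac{R_N^*}{N}\ \le\ \frac C\gamma\,r(N)\sqrt{\log\big(3N^2\N(r(N))\big)}.
\]
\end{theorem}
Both proofs are in Appendix~\ref{app:thms}. We show there that $r(N)\ge\gamma D/(2\sqrt N)$. Hence the square root is $O(\sqrt{\log N})$ for every H\"older continuous kernel on a box.

\subsection{Rates and Numbers of Seeds}
The seed budget enters \eqref{eq:rate} only through $D_b/\sqrt m$. So whenever accuracy $\varepsilon$ is attainable with the given number of evaluations, of order $1+D_b^2/\varepsilon^2$ seeds are necessary and sufficient for it, up to constants and the confidence factor $L$. This number does not otherwise depend on the dimension, the smoothness or the white noise. The remaining budget can all be spent on old seeds.

Let $k_b=\sigma_b^2k$ with $0<\sigma_b\le1$, and let $\sigma_w=0$. Then $r(n)=O(n^{-1/2})$ if and only if
\[
\Gamma=\sup_q\sum_i\sqrt{\lambda_i(k,q)}<\infty.
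\]
Indeed $\sqrt n\,r_b(n)$ increases to $\sigma_b\Gamma$, and $r_0(n)^2\le\Gamma^2/n$ because $\sqrt{\lambda_i}\le\Gamma/n$ for $i>n$. For such kernels, global optimization has the Monte Carlo rate of comparing two fixed solutions, up to the logarithm in Theorem~\ref{thm:regret}.

When the interpolation term decays polynomially, it determines the others.

\begin{lemma}\label{lem:poly}
Let $k_b=\sigma_b^2k$ with $\sigma_b\le1$, and suppose that $r_0(n)\asymp n^{-\alpha}$ for some $\alpha>0$. If $\alpha\ne1/2$, then for $m\le n$ and $\sigma_w^2\le n$,
\[
r(n,m)\asymp n^{-\alpha}+(\sigma_w^2/n)^{\alpha/(2\alpha+1)}+\sigma_b\,m^{-1/2},
\]
with constants depending only on $k$ and $X$. If $\alpha=1/2$, the upper bound has the extra term $\sigma_bn^{-1/2}\log(2n)$.
\end{lemma}
\begin{proof}
We have $j\lambda_{2j}(k,q)\le r_0(j)^2$, so $\sqrt{\lambda_i(k,q)}=O(i^{-\alpha-1/2})$ uniformly in $q$. Thus $r_b(n)=O(\sigma_bn^{-\min\{\alpha,1/2\}})$, with an extra logarithm at $\alpha=1/2$. For $\tau=\sigma_w^2/n>0$ and every $j$, distinguishing the cases $\lambda_j\ge\tau$ and $\lambda_j<\tau$ gives the first inequality in
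\begin{equation}\label{eq:white}
\min\{j\tau,r_0(j)^2\}\le r_w(n)^2\le j\tau+r_0(j)^2,
\end{equation}
and the second is immediate. Take $j=\lceil\tau^{-1/(2\alpha+1)}\rceil$.
\end{proof}

For example, a Mat\'ern kernel of smoothness $\nu$ on a box in $\R^d$ has $\alpha=\nu/d$, by standard interpolation and eigenvalue estimates \cite{ss}. For the squared exponential kernel $r_0$ decays faster than any power, so $\Gamma<\infty$.

\section{Comparison with Previous Work}\label{sec:compare}

\subsection{Compound Sphericity}
Compound sphericity is the case $k_b=0$. The Knowledge Gradient of an evaluation is the expected increase it causes in the maximum of the posterior mean of $f$. Section~6.1 of the arXiv version of \cite{ppb} conjectures that, under compound sphericity, the largest Knowledge Gradient is always on an old seed if either $X$ is continuous or $\sigma_w=0$.

Theorem~\ref{thm:main} confirms the intuition at the level of rates: with $k_b=0$ and $\sigma_w>0$, one seed is as good as any number. The conjecture itself is false.

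\begin{lemma}\label{lem:conj}
In each of the two cases of the conjecture there is a zero-mean Gaussian prior under which, with positive probability after one evaluation, a new seed has strictly larger Knowledge Gradient than every evaluation on the old seed.
\end{lemma}
\begin{proof}
\emph{Continuous space.} Let $X=[1,2]$, $f(x)=ux$ with $u\sim N(0,1)$, and $\eta^2=\sigma_w^2=1$. Evaluate $(2,1)$. The maximum of the posterior mean is $\max\{\bar u,2\bar u\}$, where $\bar u$ is the posterior mean of $u$. So the Knowledge Gradient is strictly increasing in the precision that the next output adds about $u$.

A new seed at $x=2$ adds precision $4/2=2$. On seed 1 with $x<2$, the quantity $\theta(x,1)-\theta(2,1)/2$ equals $u(x-1)$ plus noise of variance $3/2$ that is independent of the first output. This adds precision at most $2/3$. Repeating $(2,1)$ adds none.

\emph{No white noise.} Let $X=\{1,2,3\}$, $\eta^2=1$ and $f=(v,\,u-v,\,-u-v)$, with independent $u\sim N(0,2)$ and $v\sim N(0,1)$. Suppose that $\theta(1,1)=0$ is observed. Then all posterior means are zero, $o_1=-v$, and $v$ has variance $1/2$. The Knowledge Gradient of an output $y$ is the range of the three covariances $\mathrm{Cov}(f(x),y)$, divided by $\sqrt{2\pi\Var y}$.

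For $y=\theta(2,1)=u-2v$ the covariances are $(-1,3,-1)$ and the variance is $4$. The evaluation $(3,1)$ is symmetric and $(1,1)$ is worthless. For $y=\theta(2,2)$ the covariances are $(-\frac12,\frac52,-\frac32)$ and the variance is $7/2$. Both ranges equal 4, so the new seed wins strictly. By continuity it also wins for observed values near zero.
\end{proof}
These priors are not stationary, and the lemma does not decide the conjecture restricted to the squared exponential kernel.

\subsection{Comparison with Independent and Pairwise Sampling}
Suppose that $k_b(x,x)$ is constant and $D_b>0$, and put $v^2=\eta^2+k_b(x,x)+\sigma_w^2$. An algorithm that never reuses a seed sees independent noise of variance $v^2$. Its optimal rate $r_{\rm ind}(n)$ is therefore \eqref{eq:rate} with $k_b=0$ and $\sigma_w=v$. Taking $j=n$ in \eqref{eq:white} gives
\[
r_{\rm ind}(n^2)\le2r_0(n)+v/\sqrt n\le\max\{2,v/D_b\}\,r(n).
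\]
Thus, at fixed noise levels, CRN gives at most a quadratic saving for any kernel. By Lemma~\ref{lem:poly} this is attained up to logarithms when $\alpha=1/2$ and $\sigma_w=0$, where the rate improves from $n^{-1/4}$ to about $n^{-1/2}$.

The method of \cite{xfc} uses each seed at most twice, and \cite{ppb} shows that this restriction cannot increase the two-step value of information. The restriction can in fact forfeit the whole quadratic saving.

\begin{lemma}\label{lem:pairs}
For every $K\ge2$ there is a problem with $k_b=k$ in which an algorithm that uses each seed at most twice needs more than $K^2/2$ evaluations to bring its worst-case expected opportunity cost below $K^{-1/2}/(8e)$. With unrestricted reuse, $O(K\log^2K)$ evaluations suffice.
\end{lemma}
The proof is in Appendix~\ref{app:pairs}.

\section{Conclusion}\label{sec:concl}
We have determined the optimal rate of optimization with common random numbers, jointly in the number of evaluations and the number of seeds, for the model of \cite{ppb} with an arbitrary kernel. Interpolation, white noise, bias and the seed budget contribute four separate terms, and one design attains all four at once.

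The results assume known kernels and Gaussian noise, and measure the opportunity cost in the worst case over $\F$. If the bias is rougher than the target, so that \eqref{eq:dom} fails, the upper bounds still hold with $k+k_b$ in place of $k$, but we have no matching lower bound. When $\gamma=0$, we match the interpolation term for the posterior variance but not for the opportunity cost. Whether the Knowledge Gradient itself attains the optimal rate remains open.

\appendix
\section{Proofs of Statements}

\subsection{Estimation from Determinantal Samples}
Write $\Pi_S$ for the orthogonal projection onto the span of the vectors in $S$. We first recall the identity of \cite{mdk}, in the form that we need.

\begin{lemma}\label{lem:dpp}
Let $v_1,v_2,\dots$ be finitely many vectors and $A=\sum_iv_iv_i\T$. Draw $S$ with probability proportional to $\det\Gram(S)$, the empty determinant being 1. Then $\E\Pi_S=A(I+A)^{-1}$ and $\E|S|=\tr A(I+A)^{-1}$.
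\end{lemma}
\begin{proof}
The sum of all Gram determinants is $\det(I+A)$. For any further vector $z$ we have $\det\Gram(S\cup\{z\})=\det\Gram(S)\,\|(I-\Pi_S)z\|^2$. Summing over $S$ gives
\[
\det(I+A)\,\E\|(I-\Pi_S)z\|^2=\det(I+A+zz\T)-\det(I+A)=\det(I+A)\,\ip z{(I+A)^{-1}z}.
\]
Sets of positive probability are linearly independent, so $|S|=\tr\Pi_S$.
\end{proof}

The next result analyzes the two stages of Algorithm~\ref{alg}. In it, $U,Z_1,\dots,Z_m$ are independent standard Gaussian vectors on the span of the $\psi_e$. Every query has fresh $N(0,\varsigma^2)$ noise, $c_1\ge c_2\ge\cdots$ are the eigenvalues of $C=C_p$, and $o(1)$ refers to $Q\to\infty$.

\begin{lemma}\label{lem:est}
\begin{itemize}
\item[(a)] Suppose that query $e$ returns $\ip{\psi_e}U$ plus noise. Let $p$ be $h_0$-balanced and query $S_0\sim\DPP(p,\varsigma,\tau_0)$. Then
\[
\E|S_0|\le\sum_i\frac{c_i}{c_i+\tau_0}+\frac{\varsigma^2}{\tau_0},
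\]
and each $\ip{\psi_e}U$ has a linear estimator with mean squared error at most $\sum_ic_ih_0(c_i)+o(1)$.
\item[(b)] Suppose that query $e$ at index $j$ returns $\ip{\psi_e}{U+Z_j}$ plus noise. Let $p$ be $h_1$-balanced and query independent sets $S_j\sim\DPP(p,\varsigma,\tau_j)$, $j=1,\dots,m$. Then
\[
\E\sum_j|S_j|\le\sum_ig(c_i)+\sum_j\frac{\varsigma^2}{\tau_j},
\]
and each $\ip{\psi_e}U$ has a linear estimator with mean squared error at most $2\sum_ic_ih_1(c_i)+o(1)$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\tilde C=\sum_{e,\ell}(p_e/Q)\chi_{e,\ell}\chi_{e,\ell}\T$. By Lemma~\ref{lem:dpp}, $\E\Pi_{S_j}=\tilde C(\tilde C+\tau_jI)^{-1}$. The two diagonal blocks of $\tilde C$ are $C$ and a matrix of trace $\varsigma^2$ and norm at most $\varsigma^2/Q$.

\emph{Sample sizes.} For concave $F$, Jensen's inequality gives $\tr F(\tilde C)\le\sum_iF(\tilde C_{ii})$ in any orthonormal basis. Use the eigenvectors of $C$ together with the $\iota_{e,\ell}$, and $F(c)=c/(c+\tau_j)\le c/\tau_j$. This gives both bounds on the sample size.

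\emph{Balance.} The off-diagonal block of $\tilde C$ has norm at most $(\|C\|\varsigma^2/Q)^{1/2}$, so $\|\tilde C-C\oplus0\|\to0$. Identify $\psi_e$ with $\psi_e\oplus0$. Uniform approximation of $h\in\{h_0,h_1\}$ by polynomials gives $\ip{\psi_e}{h(\tilde C)\psi_e}\to\ip{\psi_e}{h(C)\psi_e}$. If $p$ is $h$-balanced, the derivative of $\tr H(C_p)$ towards the point mass at $e$ is $\tr h(C)(\psi_e\psi_e\T-C)\le0$. Hence
\begin{equation}\label{eq:bal}
\ip{\psi_e}{h(\tilde C)\psi_e}\le\sum_ic_ih(c_i)+o(1)\qquad\text{for every }e.
\end{equation}

\emph{Part (a).} Append the standardized noise of each copy to $U$ to obtain a standard Gaussian vector $\tilde U$. The queries return $\ip{\chi_{e,\ell}}{\tilde U}$, so they determine $\Pi_{S_0}\tilde U$ linearly. The estimator $\ip{\psi_e}{\Pi_{S_0}\tilde U}$ has mean squared error $\E\|(I-\Pi_{S_0})\psi_e\|^2=\ip{\psi_e}{h_0(\tilde C)\psi_e}$. Apply \eqref{eq:bal}.

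\emph{Part (b).} Append the standardized noise to $Z_j$ to obtain $\tilde Z_j$, and identify $U$ with $U\oplus0$. The queries determine $\Pi_{S_j}(U+\tilde Z_j)$ linearly. Put $M=\sum_j\E\Pi_{S_j}=g(\tilde C)$ and $z=(I+M)^{-1}\psi_e$. The estimator $\sum_j\ip z{\Pi_{S_j}(U+\tilde Z_j)}$ has error
\[
\Big\langle\sum_j(\Pi_{S_j}-\E\Pi_{S_j})z-z,\ U\Big\rangle+\sum_j\ip{\Pi_{S_j}z}{\tilde Z_j}.
\]
The $S_j$ are independent and $\sum_j\E\|\Pi_{S_j}z\|^2=\ip z{Mz}$. So the second moment of the error is at most
\[
\|z\|^2+2\ip z{Mz}\le2\ip{\psi_e}{(I+M)^{-1}\psi_e}=2\ip{\psi_e}{h_1(\tilde C)\psi_e}.
\]
Apply \eqref{eq:bal} again.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:design}}\label{app:design}
Abbreviate the terms of \eqref{eq:rate} to $r_0,r_w,r_b,r_s$, with sum $r$. We compute risks under the prior $f\sim\mathrm{GP}(0,k)$, and suppose at first that every evaluation has fresh white noise.

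Let $p$ be a distribution on pairs and $q$ the average of its two marginals. Center the features at their mean under $q$ and use $(a-b)(a-b)\T\preceq2aa\T+2bb\T$. This gives $C_p\preceq4\Sigma_q$, so for any kernel $k'$,
\begin{equation}\label{eq:pairs}
c_i\le4\lambda_i(k',q).
\end{equation}

\emph{First stage.} The function $f+b_1$ has kernel $k+k_b\preceq2k$, and a comparison has noise variance $\varsigma^2=2\sigma_w^2$. So Lemma~\ref{lem:est}(a) applies, with $c_i\le8\lambda_i(k,q)$. The expected number of comparisons is at most
\[
n+8r_0^2/\tau_0+2\sigma_w^2/\tau_0\le11n.
\]
The differences of $f+b_1$ are estimated with mean squared error at most $o(1)$ plus
\[
\sum_i\min\{c_i,\tau_0\}\le\sum_i\min\{c_i,r^2/n\}+\sum_i\min\{c_i,\sigma_w^2/n\}\le r^2+8r_0^2+8r_w^2\le9r^2.
\]
If $D_b=0$, the differences of $b_1$ vanish and no second stage is needed.

\emph{Second stage.} A comparison on seed 1 minus the same comparison on seed $j+1$ takes four evaluations. It has the form in Lemma~\ref{lem:est}(b) for the kernel $k_b$, with $U$ representing $b_1$, with $Z_j$ representing $-b_{j+1}$, and with $\varsigma^2=4\sigma_w^2$. Put
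\[
\beta=\sqrt n/r,\qquad J=\sigma_w^2/r^2,\qquad a^2=J\min\{J,m\},
\]
so that $\tau_j=(j^2+a^2)/\beta^2$. By \eqref{eq:pairs} and \eqref{eq:dom}, $c_i\le4\lambda_i(k_b,q)\le4\lambda_i(k,q)$. Splitting the sum at $i=n$ gives
\begin{equation}\label{eq:K}
\sum_i\min\{c_i,\sqrt{c_i}/\beta\}\le2r\,r_b+4r_0^2\le4r^2.
\end{equation}

We first bound the number of queries. For $c>0$ write $y=\beta\sqrt c$. Then
\[
g(c)=\sum_{j=1}^m\frac{y^2}{y^2+a^2+j^2}\le\min\Big\{\frac{\pi y}2,\frac{\pi^2y^2}6\Big\}\le2\beta^2\min\{c,\sqrt c/\beta\},
\]
so $\sum_ig(c_i)\le8n$ by \eqref{eq:K}. If $\sigma_w>0$, then
\[
\sum_{j=1}^m\frac1{\tau_j}\le\beta^2\min\Big\{\frac m{a^2},\frac\pi{2a}\Big\}\le\frac{2\beta^2}J=\frac{2n}{\sigma_w^2}.
\]
Hence there are at most $16n$ queries in expectation. The two stages together make at most $22n+64n=86n$ evaluations in expectation.

Next we bound the error. Let $z=\sqrt{y^2+a^2}$. Each term of $g(c)$ with $j\le\min\{m,z\}$ is at least $y^2/(2z^2)$, so $1+g(c)\ge\min\{m,z\}\,y^2/(2z^2)$. Since $a\le J$ and $a^2/m\le J$,
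\[
\frac{y^2}{1+g(c)}\le2\Big(z+\frac{z^2}m\Big)\le2\Big(y+\frac{y^2}m+2J\Big).
\]
Divide by $\beta^2$, and use also $ch_1(c)\le c$, to obtain
\[
c\,h_1(c)\le2\min\{c,\sqrt c/\beta\}+\frac{2c}m+4\min\{c,\sigma_w^2/n\}.
\]
Now sum over the eigenvalues, using \eqref{eq:K} and $\tr C_p\le D_b^2$. This gives
\[
\sum_ic_ih_1(c_i)\le8r^2+2r_s^2+16r_w^2\le24r^2.
\]
So the differences of $b_1$ are estimated with mean squared error at most $48r^2+o(1)$.

\emph{Combining the stages.} Subtract the second estimator from the first. For large $Q$, the triangle inequality bounds the expected risk by $(3+\sqrt{48})^2r^2+o(1)\le99r^2$.

Finally we remove the assumption of fresh white noise. Fix the realized design and weights. As $X$ has no isolated points, the evaluated solutions can be moved by arbitrarily small amounts to distinct points outside any given finite set. Their white noise terms are then independent. All other terms of \eqref{eq:risk} are continuous in the points. So a small enough move increases each of the finitely many risks by at most $r^2$. \hfill$\square$

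\subsection{A Target That Is Hard to Detect}
Let $P_f$ be the law of the algorithm's entire history and recommendation when the target is $f$.

\begin{lemma}\label{lem:hard}
Suppose that an algorithm makes at most $nL$ evaluations on at most $mL$ seeds. Then there are $f\in\F$ and $x,x'\in X$ with
\[
f(x)-f(x')\ge r^\gamma(n,m)/6\qquad\text{and}\qquad\KL(P_0\|P_{\pm f})\le L/2.
\]
\end{lemma}
\begin{proof}
We treat the bias and the white noise separately. In each case we choose features $\varphi_x$ such that $f_u=\ip{\varphi_\cdot}u\in\F$ for $\|u\|\le1$. We then find a positive trace-class operator $M$ with
\begin{equation}\label{eq:M}
\KL(P_0\|P_{f_u})\le L\ip u{Mu}/2.
\end{equation}
Given such an $M$, let $G$ be the maximum of $\ip\psi{(I+M)^{-1}\psi}$ over differences $\psi=\varphi_x-\varphi_{x'}$. If $G>0$, take a maximizing pair and set $u=(I+M)^{-1}\psi/\sqrt G$. Then $\|u\|^2+\ip u{Mu}=1$ and $f_u(x)-f_u(x')=\sqrt G$. So it suffices to show that $\sqrt G\ge r^\gamma/6$ in one of the two cases. Averaging over independent $x,x'\sim q$ gives
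\begin{equation}\label{eq:avg}
G\ge2\tr\Sigma_q(I+M)^{-1}\qquad\text{for every }q,
\end{equation}
where $\Sigma_q$ is now the covariance of $\varphi_x$.

\emph{Bias.} Take $\varphi_x=\phi_x^b$. By \eqref{eq:dom}, the unit ball of the space of $k_b$ lies in that of $k$ \cite{aron}, so $f_u\in\F$. The algorithm can simulate the offsets and the white noise itself. We may therefore let an evaluation return $f_u(x)+b_s(x)=\ip{\varphi_x}{u+Z_s}$, where the $Z_s$ are independent isonormal processes.

For the $t$th evaluation $(x,s)$, orthogonalize $\varphi_x$ against the features already evaluated on seed $s$. Let $\xi_t$ be the resulting unit vector, or zero if nothing remains. Given the past, the output is equivalent to $\ip{\xi_t}{u+Z_s}$, which is $N(\ip{\xi_t}u,1)$ when $\xi_t\ne0$. By the chain rule, \eqref{eq:M} holds with
\[
M=\frac1L\,\E_0\sum_t\xi_t\xi_t\T.
\]
Clearly $\tr M\le n$. The nonzero $\xi_t$ of one seed are orthonormal, so also $M\preceq mI$. The latter gives
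\[
G\ge D_b^2/(1+m)\ge r_s(m)^2/2.
\]

Fix $q$. Let $v_i$ be orthonormal eigenvectors of $\Sigma_q$ with positive eigenvalues $\lambda_i=\lambda_i(k_b,q)$, and put $\mu_i=\ip{v_i}{Mv_i}$. Then $\sum_i\mu_i\le n$. By \eqref{eq:avg} and Jensen's inequality, $G\ge2\sum_i\lambda_i/(1+\mu_i)$. The Cauchy--Schwarz inequality gives
\[
\Big(\sum_{i\le n}\sqrt{\lambda_i}\Big)^2\le2n\sum_i\frac{\lambda_i}{1+\mu_i}\le nG,
\]
so $G\ge r_b(n)^2$. At most $n$ of the $\mu_i$ exceed 1, so also $G\ge\sum_{i>n}\lambda_i(k_b,q)$.

\emph{White noise.} Suppose that $\sigma_w>0$, since otherwise $r_w=0$. Fix $x_0\in X$ and take $\varphi_x=\phi_x-\phi_{x_0}$. The algorithm can simulate the offsets and the biases, so we let an evaluation return $f_u(x)+w_s(x)$. Then \eqref{eq:M} holds with
\[
M=\frac1{L\sigma_w^2}\,\E_0\sum_t\varphi_{x^t}\varphi_{x^t}\T.
\]
Each $\varphi_x$ is itself a difference of features, so $\tr M(I+M)^{-1}\le nG/\sigma_w^2$. Put $A=n\Sigma_q/\sigma_w^2$. By monotonicity of eigenvalues and \eqref{eq:avg},
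\[
\tr A(I+A)^{-1}\le\tr(A+M)(I+A+M)^{-1}\le\tr(A+M)(I+M)^{-1}\le\frac{3nG}{2\sigma_w^2}.
\]
The left side is at least $\frac12\sum_i\min\{1,n\lambda_i(k,q)/\sigma_w^2\}$. Hence $G\ge r_w(n)^2/3$.

\emph{The interpolation term.} If $k_b\succeq\gamma^2k$, then $\lambda_i(k_b,q)\ge\gamma^2\lambda_i(k,q)$. If $\sigma_w\ge\gamma D$, then $\gamma^2\lambda_i(k,q)\le\gamma^2D^2/n\le\sigma_w^2/n$ for $i>n$. In either case
\begin{equation}\label{eq:interp}
\gamma^2r_0(n)^2\le\max\Big\{\sup_q\sum_{i>n}\lambda_i(k_b,q),\ r_w(n)^2\Big\}.
\end{equation}
Taking the larger of the two values of $G$, we conclude that
\[
r^\gamma\le(\sqrt3+\sqrt3+1+\sqrt2)\sqrt G\le6\sqrt G.\qedhere
\]
\end{proof}

\subsection{Proofs of Theorems \ref{thm:var}, \ref{thm:main} and \ref{thm:regret}}\label{app:thms}

\begin{proof}[Proof of Theorem~\ref{thm:var}]
For (b), apply Lemma~\ref{lem:design} to an $r$-net $Y$. Replacing $x,x'$ by their nearest points of $Y$ changes $f(x)-f(x')$ by at most $2r$. So $\E V(x,x')\le(10r+2r)^2$.

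For (a), the design has at most $n$ evaluations with probability at least $1/2$. Condition on this event, at the cost of a factor 2. Apply Lemma~\ref{lem:hard} with $L=1$ and $\gamma=0$, and let $\Delta=f(x)-f(x')\ge(r-r_0)/6$.

For a realized design, let $\kappa$ be twice the divergence between the laws of the outputs under $0$ and $f$. Then $\E\kappa\le1$. A linear estimator with mean $\mu$ under $f$ and variance $s^2$ satisfies $\mu^2\le\kappa s^2$, by data processing. So its mean squared error $(\Delta-\mu)^2+s^2$ is at least $\Delta^2/(1+\kappa)$. By Jensen's inequality,
\[
\E V(x,x')\ge\Delta^2/2\ge(r-r_0)^2/72.
\]

Next let $\Pi$ project onto the span of the at most $n$ evaluated features. By \eqref{eq:risk}, $V(x,x')\ge\|(I-\Pi)(\phi_x-\phi_{x'})\|^2$ for all pairs. The average of this over independent $x,x'\sim q$ is $2\tr\Sigma_q(I-\Pi)\ge2\sum_{i>n}\lambda_i(k,q)$. Thus $\sup\E V\ge2r_0^2$. The larger of the two lower bounds is at least $r^2/85$.
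\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For (a), take $f,x,x'$ from Lemma~\ref{lem:hard}. For any recommendation, the opportunity costs under $f$ and $-f$ add up to at least $\Delta=f(x)-f(x')$. So for one of the two signs, the event $B$ that the cost under that target is at least $\Delta/2$ has $P_0(B)\ge1/2$. By data processing,
\begin{equation}\label{eq:two}
L/2\ge\KL(P_0\|P_{\pm f})\ge\tfrac12\log\big(1/P_{\pm f}(B)\big)-\log2.
\end{equation}
Hence $P_{\pm f}(B)\ge e^{-L}/4$.

For (b), let $Y$ be a smallest $r$-net and fix $y_0\in Y$. Run Algorithm~\ref{alg} independently $6L$ times, on disjoint sets of seeds. If a drawn design has more than $860n$ evaluations, skip it and report zeros. Markov's and Chebyshev's inequalities show that, for each $y\in Y$, a run estimates $f(y)-f(y_0)$ within $32r$ with probability at least $1-1/10-100/32^2\ge4/5$.

By Hoeffding's inequality, the median of the runs errs by more than $32r$ with probability at most $\exp(-2\cdot6L\cdot0.3^2)\le e^{-L}$. Take a union bound over $Y$ and recommend the point with the largest median. Then $\OC\le64r+r$ with the stated probability.

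If $D_b=0$, comparisons involve only $f$ and the white noise. The runs then remain independent on a single seed, provided that all evaluated solutions are distinct. Lemma~\ref{lem:design} allows this.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
The first inequality is Theorem~\ref{thm:main}(a) with $n=m=N$ and $L=1$. The second follows by recommending a uniformly random evaluated solution. For the third we use two facts:
\begin{equation}\label{eq:reg}
r(N)\ge\frac{\gamma D}{2\sqrt N},\qquad r(n)\le\frac2\gamma\sqrt{\frac Nn}\;r(N)\quad\text{for }n\le N.
\end{equation}
If $k_b\succeq\gamma^2k$, the first fact follows from the term $r_s$. If $\sigma_w\ge\gamma D$, it follows from $r_w$, with $q$ uniform on two points at distance $D$.

For the second fact, each of $r_w,r_b,r_s$ at $n$ is at most $\sqrt{N/n}$ times its value at $N$. Moreover, for $\lambda_i=\lambda_i(k_b,q)$,
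\[
\sum_{i>n}\lambda_i\le\sqrt{\lambda_n}\sum_{i\le N}\sqrt{\lambda_i}+r_0(N)^2\le\frac Nn\,r_b(N)^2+r_0(N)^2.
\]
With \eqref{eq:interp} this gives $\gamma r_0(n)\le\sqrt{N/n}\,r(N)$, and \eqref{eq:reg} follows.

Let $Y_0$ be a smallest $r(N)$-net and $L=\lceil\log(3N^2|Y_0|)\rceil$. In phase $l=0,1,\dots$, compute the medians from the preceding proof on the active set $Y_l$, with $n=m=2^l$ and new seeds. Keep all evaluated solutions within distance $r(N)$ of $Y_l$. Pad the phase to exactly $5160\,L2^l$ evaluations using active solutions. Let $Y_{l+1}$ consist of the points whose median is within $64\,r(2^l)$ of the largest. Stop after $N$ evaluations.

There are at most $N$ phases, so with probability at least $1-1/N$ all medians have the stated accuracy. In that case the best point of $Y_0$ is never removed, and each evaluation in phase $l\ge1$ has regret at most $128\,r(2^{l-1})+2r(N)$. Such a phase is reached only if $2^l\le N/L$. By \eqref{eq:reg}, these phases contribute at most a constant times
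\[
Nr(N)+\frac1\gamma\sum_{2^l\le N/L}L\,2^l\sqrt{N/2^l}\;r(N)=O\big(\gamma^{-1}\sqrt L\,Nr(N)\big).
\]
Phase 0 contributes at most $D\min\{N,5160L\}=O(D\sqrt{NL})$. The failure event contributes at most $D$ in expectation. By the first fact in \eqref{eq:reg}, both are $O(\gamma^{-1}\sqrt L\,Nr(N))$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:pairs}}\label{app:pairs}
Let $d'=\lceil16\log K\rceil+1$. There are unit vectors $v_1,\dots,v_K\in\R^{d'}$ with $|\ip{v_i}{v_j}|\le1/2$ for $i\ne j$. Indeed, by Hoeffding's inequality, normalized random sign vectors fail with probability at most $K^2e^{-d'/8}<1$. Put
\[
X=\{1,\dots,K\}\times[0,1],\qquad\phi_{(i,t)}=v_i\oplus K^{-1/2}\iota_i,
\]
where the $\iota_i$ are orthonormal. Take $k_b=k$ and $\eta=\sigma_w=0$. The function $f_i=\ip{\phi_\cdot}{\iota_i}$ belongs to $\F$. It equals $K^{-1/2}$ on the $i$th component of $X$ and vanishes elsewhere.

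Suppose that each seed is used at most twice. The outputs at the distinct components visited by one seed have covariance matrix $B\succeq I/2$. By the chain rule in the proof of Lemma~\ref{lem:hard}, that seed contributes $\mathbf f\T B^{-1}\mathbf f/2$ to $\KL(P_0\|P_{\pm f_i})$, where $\mathbf f$ lists the values of $f_i$ on those components. This is at most $1/K$ if the seed visits component $i$, and zero otherwise.

Under $P_0$, some component receives at most $N/K$ evaluations in expectation. For $N\le K^2/2$ its divergence is therefore at most $1/2$. By \eqref{eq:two} with $L=1$, one of the targets $\pm f_i$ has expected opportunity cost at least $K^{-1/2}/(8e)$.

With unrestricted reuse and $N\ge K$, we have $r_0(N)=r_w(N)=0$ and $r_s(N)\le3/\sqrt N$. The sum $\sum_i\sqrt{\lambda_i(k,q)}$ is the nuclear norm of the matrix of centered features weighted by $\sqrt q$. Its first block has rank at most $d'$ and Frobenius norm at most 1. Its second has rank at most $K$ and Frobenius norm at most $K^{-1/2}$. So $r_b(N)\le(\sqrt{d'}+1)/\sqrt N$. Theorem~\ref{thm:regret}, with $\gamma=1$ and $\N\le K$, gives
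\[
\OC_N^*=O\Big(\sqrt{\log K\,\log(NK)/N}\Big).
\]
This is below $K^{-1/2}/(8e)$ when $N$ is a large enough multiple of $K\log^2K$. \hfill$\square$

\end{document}
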